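# OmniSHAP: Best-of-All Approximation of the Shapley Value at the Optimal Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Which Monte Carlo estimator of the Shapley value is most accurate depends on the game. BestSHAP addresses this by choosing among finitely many size-based control variates under one sampling distribution. We show that a single algorithm can compete with *all* stable, unbiased, symmetric linear estimators built from independent or paired coalitions. The competitor's sampling distribution and weights may be tuned with full knowledge of the game. For $n$ players, our algorithm, OmniSHAP, matches the best such $T$-query estimator on every game using $O(T\Lambda)$ queries, where $\Lambda=\log n+\log(T/n)\log\log n$. The guarantee has no additive remainder and assumes nothing about the game. We also prove that every algorithm with this guarantee needs $\Omega(T\Lambda)$ queries. The upper bound rests on two structural results. First, every competitor is matched, up to a constant, by an oracle control variate whose relabelings span only $O(T)$ dimensions. Second, a constant-factor best such control variate can be learned from near-linearly many queries without knowing its span.

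## 1 Introduction

A cooperative game assigns a value $U(S)\in\mathbb R$ to each coalition $S\subseteq[n]$. Its Shapley value (Shapley, 1953),

$$\phi_i(U)=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\binom{n-1}{|S|}^{-1}\big[U(S\cup\{i\})-U(S)\big],$$

is the only attribution that is linear, symmetric and efficient and gives nothing to null players. In feature and data attribution, a query to $U$ means running or retraining a model, so $\phi$ has to be estimated from few queries.

Existing estimators differ in which coalition sizes they sample, which control variates they subtract, and how they weight the observations. BestSHAP (Anonymous, 2027) observes that their ranking changes from game to game. It then shows how to identify the best of a fixed list of control variates $\lambda f(|S|)$ without ground truth. Any list, however, leaves out estimators that are far better on some games. This leads to the following question:

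> *Can one algorithm be as accurate as the best estimator that could have been designed for the game at hand, and how many extra queries does this take?*

We answer it for estimators that are linear and symmetric, like the Shapley value itself, and that draw their coalitions independently. We also ask that they be roughly unbiased and not amplify noise excessively. We call such estimators *regular* (Definition 1).

**Theoretical contributions.** Write

$$\Lambda(T):=\log n+\log(T/n)\log\log n .$$

- We introduce a quantity $\mathcal E_m(U)$ that bounds the error of every regular estimator from below on each individual game (Theorem 1).
- We show how to learn a control variate that attains $\mathcal E_m(U)$ up to a constant (Theorem 2).
- The resulting algorithm matches every regular $T$-query estimator with $O(T\Lambda(T))$ queries (Theorem 3). It also matches paired sampling, permutation sampling, and the oracle version of every possible BestSHAP candidate.
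- The factor $\Lambda(T)$ is optimal among all adaptive algorithms (Theorem 4).

The price of not knowing the right estimator is thus $\Theta(\log n)$ at $T=n\log n$, and $\Theta(\log n\log\log n)$ at $T=n^c$ for fixed $c>1$.

## 2 Related Works

**Adapting the estimator to the game.** Adalina (Li et al., 2026) tunes one scalar control variate, and BestSHAP selects among several. Both fix the sampling distribution, and their guarantees carry a remainder proportional to $\|U\|_\infty^2$. Pilot-based Neyman allocation for Shapley values appears in Castro et al. (2017).

The closest work in scope is EASE (Liu et al., 2026). It shows that many known estimators behave to first order like importance sampling with a surrogate, and it optimizes that first-order error over a *given* surrogate class. Our Theorem 1 is a finite-sample counterpart that starts from arbitrary weights and produces the surrogate. Our algorithm is given no class.

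**Least squares and fitted surrogates.** KernelSHAP and its variants (Lundberg & Lee, 2017; Musco & Witter, 2025; Chen et al., 2025) and PolySHAP (Fumagalli et al., 2026) regress on a symmetric feature space fixed in advance. We compete with the best surrogate from every such space of dimension $O(T)$ at once. Nonlinear tree surrogates (Witter et al., 2025), Bayesian designs (Rundel et al., 2026) and orthogonal arrays (Uribarri & Matakos, 2026) lie outside our comparison class.

**Borrowed techniques.** Averaging over relabelings to define instance optimality follows Afshani et al. (2017). The potential in the proof of Theorem 1 is a constrained version of the scaling of Tyler (1987) and Forster (2002). Sampling columns and discarding the well-fitted ones comes from low-rank approximation (Chierichetti et al., 2017; Bhaskara & Kumar, 2018; Mahankali & Woodruff, 2021). In those works the matrix is known, whereas our columns are harmonic components that cannot be observed directly. We also use backward analysis (Seidel, 1993) and the argument behind the level-1 inequality (O'Donnell, 2014).

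## 3 Background

**Notation.** Throughout, $n$ exceeds an absolute constant and logarithms are natural. We write $s=|S|$ and $\bar s=\min(s,n-s)$. *Slice* $s$ is the set of coalitions of size $s$. Its uniform expectation is $\mathbb E_s$, and $\|V\|_s^2=\mathbb E_sV^2$. Sums over $s$ run over $[n-1]$. For a permutation $\pi$, let $U^\pi(S)=U(\pi S)$.

Define

$$\omega_s^2=\frac{n}{s(n-s)},\qquad \mathbf y_S=\omega_s^2\Big(\mathbf 1_S-\frac sn\mathbf 1\Big),\qquad N(V)=\sum_s\omega_s\|V\|_s .$$

Then $\|\mathbf y_S\|=\omega_s$ and $\mathbb E_s\mathbf y_S\mathbf y_S^\top\preceq\omega_s^2I/(n-1)$. The Shapley value decomposes as

$$\phi(U)=\mathbf c+\varphi(U),\qquad \mathbf c=\frac{U([n])-U(\emptyset)}{n}\mathbf 1,\qquad\varphi(U)=\sum_s\mathbb E_s[U(S)\mathbf y_S].$$

**Oracle estimators.** Fix a positive distribution $q$ on sizes and a control variate $W$. Draw $T$ independent coalitions, each with size from $q$ and uniform given its size. The estimator

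$$\mathbf c+\varphi(W)+\frac1T\sum_t(U-W)(S_t)\,\frac{\mathbf y_{S_t}}{q_{s_t}}$$

is unbiased, with mean squared error

$$\mathrm{MSE}_{q,W}=\frac1T\Big(\sum_s\frac{\omega_s^2\|U-W\|_s^2}{q_s}-\|\varphi(U-W)\|^2\Big)\ge\frac{n-2}{n-1}\cdot\frac{N(U-W)^2}{T}.\tag{1}$$

The inequality uses Cauchy–Schwarz and $\|\varphi(V)\|\le N(V)/\sqrt{n-1}$. BestSHAP's benchmarks are the cases $q_s\propto\omega_s$, $W(S)=\lambda f(s)$.

**Definition 1 (Regular estimators).** A *linear estimator with budget $T$* draws independent proper nonempty coalitions $S_1,\dots,S_T$, each uniform given its size, and returns

$$\mathbf b+\sum_tU(S_t)\,\mathbf a_t .$$

The vectors $\mathbf a_t$ may depend arbitrarily on the whole sample and on further randomness, but not on the input game. The vector $\mathbf b$ may also depend on $U(\emptyset)$ and $U([n])$. Let $T_s$ be the expected number of draws of size $s$. For $\kappa\ge1$, the estimator is *$\kappa$-regular* if, for every $s$,

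$$\mathbb E\sum_{t:s_t=s}\langle\mathbf a_t,\mathbf y_{S_t}\rangle\ge\frac{\omega_s^2}{2},\qquad \mathbb E\sum_{t:s_t=s}\|\mathbf a_t\|^2\le\frac{\kappa\,\omega_s^2}{T_s}.\tag{2}$$

Its *risk* on $U$ is its MSE on $U^\pi$, averaged over $\pi$. For an estimator that treats the players symmetrically, this is its MSE on $U$.

Every unbiased linear estimator satisfies the first condition, with left side $\omega_s^2$. To see this, apply it to the games $[\![|S|=s]\!](\mathbf y_S)_i$ and to the zero game. The second condition says that it amplifies independent evaluation noise at most $\kappa$ times as much as importance sampling does.

Importance sampling and stratified sampling are 1-regular. Least-squares KernelSHAP has $\mathbf a_t=\widehat A^{-1}\mathbf y_{S_t}/(Tq_{s_t})$, where $\widehat A$ is its empirical Gram matrix on $\mathbf 1^\perp$, normalized to have mean $I$. It is 4-regular for every $q$ once the eigenvalues of $\widehat A$ are clipped to $[1/2,2]$.

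We use three known facts.

**Fact 1 (Harmonic decomposition; Filmus & Mossel, 2019, §§3, 9).** For $j\le n/2$, let $H_j$ be the space of homogeneous multilinear polynomials $f$ of degree $j$ with $\sum_i\partial_if=0$. It is an absolutely irreducible representation of the symmetric group, of dimension $d_j=\binom nj-\binom n{j-1}$. Each function on slice $s$ is uniquely an orthogonal sum of elements of $H_0,\dots,H_{\bar s}$. For $f\in H_j$ we have $f(\mathbf 1-x)=(-1)^jf(x)$, and there is a Euclidean norm $|\cdot|$ on $H_j$ with

$$\|f\|_s^2=\frac{(s)_j(n-s)_j}{(n)_{2j}}|f|^2,\qquad \mathbb Ef(X)^2=(p(1-p))^j|f|^2 .$$

Here $(s)_j$ is a falling factorial and $X$ has independent Bernoulli($p$) coordinates.

**Fact 2 (Median trick; see Hsu & Sabato, 2016).** Suppose each of $O(\log(1/\delta))$ independent points of a metric space lies within $\rho$ of a target with probability at least $0.8$. Without knowing $\rho$, one can select a point that is within $3\rho$ of the target with probability at least $1-\delta$.

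**Fact 3 (Least squares; Dolbeault & Chkifa, 2023, Theorem 1.1).** For a subspace $E$ of an $L^2$ space, $O(\dim E)$ randomized evaluations of any $u$ yield $\widehat u\in E$ with $\mathbb E\|u-\widehat u\|^2=O(\operatorname{dist}(u,E)^2)$.

Facts 2 and 3 give a procedure $\mathrm{Fit}(u,E,\delta)$ that uses $O(\dim E\cdot\log(1/\delta))$ queries. With probability at least $1-\delta$, its error is at most $C_1\operatorname{dist}(u,E)$, where $C_1$ is an absolute constant.

## 4 Main Results

### 4.1 Theoretical Foundation

Define the *orbit dimension* of a game, and the associated approximation error, by

$$\operatorname{odim}W=\dim\operatorname{span}\{W^\pi\}_\pi,\qquad\mathcal E_m(U)=\min_{\operatorname{odim}W\le m}N(U-W).$$

Here games are restricted to proper nonempty coalitions. The minimum exists because the constraint is closed.

Thus $\operatorname{odim}W\le m$ means that $W$ lies in *some* symmetric feature space of dimension at most $m$. Size-based control variates have orbit dimension at most 1. Every game

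$$W(S)=g(s)+f(s)\sum_{i\in S}v_i\tag{3}$$

has orbit dimension at most $n$, since the differences $W^\pi-W$ lie in an $(n-1)$-dimensional space. By contrast, a single linear space containing all the games (3) needs dimension $n(n-1)$.

Our first result says that no regular weighting does much better than subtracting a control variate of small orbit dimension.

**Theorem 1 (Per-Game Lower Bound).** *On every game $U$, every $\kappa$-regular estimator with budget $T$ has risk at least $\mathcal E_{17\kappa T}(U)^2/(16T)$.*

The symmetric spaces of dimension at most $m$ form a continuum. Nevertheless, searching all of them costs little more than fitting one.

**Theorem 2 (Learning the Best Control Variate).** *Let $n\le m\le e^{\sqrt n}$. Algorithm 1 makes $O(m\Lambda(m)+n\log^2n)$ queries. For every $U$, with probability at least $0.9$, it returns $\widehat W$ with $N(U-\widehat W)\le C_2\,\mathcal E_m(U)$, where $C_2$ is an absolute constant.*

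It remains to sample the residual well. Its norms on the slices cannot be estimated to constant factors, because they may come from extremely rare coalitions. However, coalitions rare enough to escape a suitable pilot sample also contribute little to $\varphi$.

**Proposition 1 (Allocation).** *For $T\ge n$, Algorithm 2 makes $O(T\Lambda(T))$ queries and satisfies $\mathbb E\|\widehat\varphi-\varphi(V)\|\le7N(V)/\sqrt T$ for every $V$.*

The same benchmark covers the two most common forms of dependent sampling. *Paired sampling* applies an estimator to $U^{\mathrm o}(S)=\frac12[U(S)-U([n]\setminus S)]$, which has the same Shapley value as $U$. *Permutation sampling* averages marginal contributions along random orderings of the players.

**Proposition 2 (Pairing and Permutations).** *We have $\mathcal E_m(U^{\mathrm o})\le\mathcal E_m(U)$. Permutation sampling with at most $T/n$ orderings has MSE at least $\mathcal E_n(U)^2/(2T)$.*

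### 4.2 OmniSHAP

Given $m$, set

$$J=\max\{j\le n/2:d_j\le m\},\quad B=\binom nJ,\quad r=\lfloor m/d_J\rfloor,\quad k=48\big(r+\lceil\log\log n\rceil\big).$$

We will see that a game of orbit dimension at most $m$ has no harmonics above degree $J$. Moreover, its degree-$J$ components on the different slices span at most $r$ dimensions. Algorithm 1 learns these components on a few slices and reuses them as features on the others.

For $s\in\mathcal S=\{J,\dots,n-J\}$, we use the following notation.

- $u_s$ is the restriction of $\omega_sU$ to slice $s$.
- $L_s$ and $P_s$ are the spaces of functions on that slice of degree less than $J$ and at most $J$, respectively. Their dimensions are $\binom n{J-1}$ and $B$.
- $\iota_s$ is restriction of $H_J$ to the slice, rescaled to be an isometry.
- With the absolute constant $C_0$ from Lemma 1,

$$K_s=\min\{B,(C_0n/\bar s)^J\},\qquad w_s=K_s+\frac1n\sum_{s'\in\mathcal S}K_{s'} .$$

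**Algorithm 1: Learn$(U,m)$**

1. Query every coalition with $\bar s<J$ and set $\widehat W=U$ there. Set $R=\mathcal S$.
2. While $R\ne\emptyset$, let $\nu$ be the distribution on $R$ proportional to $w_s$, and perform the following round.
   - (a) Independently $2k$ times, draw $s\sim\nu$ and compute $\mathrm{Fit}(u_s,P_s,1/12)$. Write its degree-$J$ part as $\iota_s\widehat h$ and record $\widehat h/w_s$. Let $\widehat F$ be the span of the recorded vectors.
   - (b) For each $s\in R$, compute $\widehat u_s=\mathrm{Fit}(u_s,L_s\oplus\iota_s\widehat F,n^{-2})$.
   - (c) For each $s\in R$, draw $\Theta(\log n)$ batches of $\lceil64K_s\rceil$ uniform coalitions of size $s$. Let $\widehat\rho_s$ be the median over batches of the root mean square of $u_s-\widehat u_s$.
   - (d) Let $\zeta$ be minimal with $\nu\{s:\widehat\rho_s\le\zeta w_s\}\ge1/2$. For each $s$ in this set, put $\widehat W=\widehat u_s/\omega_s$ on slice $s$ and remove $s$ from $R$.
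3. Return $\widehat W$.

**Algorithm 2: Allocate$(V,T)$**

1. On each slice, draw $n_s=\big\lceil\frac T{\bar s}\cdot\frac{\log(T/\bar s)}{\log(n/\bar s)}\big\rceil$ uniform coalitions. Let $\widehat\sigma_s^2$ be the mean of $V^2$ over them, and let $\widehat N=\sum_s\omega_s\widehat\sigma_s$.
2. Define $\widetilde V(S)=V(S)\,[\![V(S)^2\le n_s\widehat\sigma_s^2]\!]$.
3. On each slice with $\widehat\sigma_s>0$, average $\widetilde V(S)\mathbf y_S$ over $\lceil T\omega_s\widehat\sigma_s/\widehat N\rceil$ fresh uniform coalitions. Return the sum $\widehat\varphi$ of these averages.

One run of **OmniSHAP** computes $\widehat W=\mathrm{Learn}(U^{\mathrm o},m)$ and outputs

$$\mathbf c+\varphi(\widehat W)+\mathrm{Allocate}\big(U^{\mathrm o}-\widehat W,\ (210C_2)^2m\big).$$

The vector $\varphi(\widehat W)$ depends only on the degree-one components of $\widehat W$ and needs no queries. We combine $O(\log(1/\delta))$ runs by Fact 2.

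**Theorem 3 (Best of All).** *Let $\kappa\ge1$, $T\ge n\log n$, $m=17\kappa T\le e^{\sqrt n}$ and $\delta\le1/2$. OmniSHAP makes $O(\kappa T\Lambda(\kappa T)\log(1/\delta))$ queries. For every game $U$, with probability at least $1-\delta$, its squared error is at most $\mathcal E_m(U^{\mathrm o})^2/m$. This is at most each of the following, whether the competitor is applied to $U$ or to $U^{\mathrm o}$:*

1. *the risk of every $\kappa$-regular estimator with budget $T$;*
2. *$\mathrm{MSE}_{q,W}$ with budget $T$, for every $q$ and every $W$ with $\operatorname{odim}W\le m$;*
3. *the MSE of permutation sampling with $\lfloor T/n\rfloor$ orderings.*

For example, the Shapley value of every game (3) is recovered exactly from $O(n\log^2n\log(1/\delta))$ queries, with $f$, $g$ and $v$ all unknown.

Selection from a fixed list costs BestSHAP no extra queries. Competing with all regular estimators has an unavoidable cost, and OmniSHAP pays only that cost.

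**Theorem 4 (Optimal Price).** *Let $\alpha\ge1$ and $T'=T/(4\alpha)\in[n,e^{\sqrt n}]$. Suppose that, on every $\{0,1\}$-valued game, a randomized adaptive algorithm has squared error at most $\alpha\inf_q\mathrm{MSE}_{q,0}$ with probability at least $2/3$, where the MSE is at budget $T$. Then its expected number of queries on the zero game is $\Omega(T'\Lambda(T'))$.*

The competitors in Theorem 4 are 1-regular. Hence Theorem 3 is tight for constant $\kappa$ and $\delta\le1/3$, even if one tolerates a constant-factor loss in error.

## 5 Conclusion

One algorithm matches all regular estimators of the Shapley value on every game, and the necessary and sufficient query overhead is $\Theta(\log n+\log(T/n)\log\log n)$. These results concern query complexity. The constants are large, the learning stage does not use linear memory, and we report no experiments. Whether a polylogarithmic overhead suffices against arbitrary dependent designs remains open.

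## A Missing Proofs

### Theorem 1 (Per-Game Lower Bound)

*Proof.* Let $\mathcal H$ be the space of real functions on permutations, with $\langle f,g\rangle=\mathbb E_\pi f(\pi)g(\pi)$. Transposes refer to this inner product, and matrices carry the Frobenius norm. Define

$$\Phi_S(\pi)=U(\pi S)-\mathbb E_sU,\qquad (R_\sigma f)(\pi)=f(\pi\sigma).$$

Each $R_\sigma$ is orthogonal, and $R_\sigma\Phi_S=\Phi_{\sigma S}$. Let $M=16\kappa T$ and $\overline{\mathbb E}=\sum_s(T_s/T)\mathbb E_s$.

**Step 1: rescaling.** Fix $\eta>0$. Among symmetric $G$ with $0\prec G\preceq I$ that commute with every $R_\sigma$, minimize

$$M\,\overline{\mathbb E}\log\big(\eta^2+\langle\Phi_S,G\Phi_S\rangle\big)-\log\det G .$$

A minimizer exists because the objective diverges as $\det G\to0$. For this minimizer, set

$$\rho_s^2=\eta^2+\langle\Phi_S,G\Phi_S\rangle,\qquad v_S=G^{1/2}\Phi_S/\rho_s,\qquad\Sigma=\overline{\mathbb E}\,v_Sv_S^\top .$$

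By invariance, $\rho_s$ depends only on $s$, and $\|v_S\|^2=1-\eta^2/\rho_s^2$. The gradient of the objective is

$$D=G^{-1/2}(M\Sigma-I)G^{-1/2},$$

and it commutes with every $R_\sigma$.

Subtracting from $G$ a small multiple of the projector onto the positive eigenspace of $D$ preserves feasibility. Optimality therefore forces $D\preceq0$, that is,

$$\Sigma\preceq I/M.\tag{4}$$

Let $P$ be the orthogonal projector onto $F=\operatorname{range}(I-G)$. Adding a small multiple of $P$ also preserves feasibility, so $\operatorname{tr}(DP)\ge0$. Together with $D\preceq0$, this gives $DP=0$. Since $G^{1/2}$ preserves $F$, we get $M\Sigma P=P$. Hence $\dim F\le M\operatorname{tr}\Sigma\le M$.

**Step 2: the control variate.** Put $W(S)=\mathbb E_sU+(P\Phi_S)(\mathrm{id})$. Since $P$ commutes with $R_\pi$,

$$W(\pi S)=\mathbb E_sU+(P\Phi_S)(\pi).$$

Every $W^\pi$ thus lies in the span of $S\mapsto\mathbb E_sU$ and the games $S\mapsto\langle f,\Phi_S\rangle$ with $f\in F$. So $\operatorname{odim}W\le M+1\le17\kappa T$. Moreover, $G\succeq I-P$ gives $\|U-W\|_s=\|(I-P)\Phi_S\|\le\rho_s$. Therefore

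$$\mathcal E_{17\kappa T}(U)\le\sum_s\omega_s\rho_s.\tag{5}$$

**Step 3: correlating the error with a test matrix.** View the estimator's error on $U^\pi$ as a function of $\pi$, and subtract its mean over $\pi$. This leaves $X-X_0$, where $X=\sum_t\mathbf a_t\Phi_{S_t}^\top$ and $X_0$ is deterministic. Hence the risk is at least $\mathbb E\|X-X_0\|^2$.

Write $v_t=v_{S_t}$ and $\mathbf e_t=\mathbf y_{S_t}/\omega_{s_t}$, and let

$$Y=\sum_t\big(\mathbf e_tv_t^\top-\mathbb E\,\mathbf e_tv_t^\top\big).$$

Then $\mathbb EY=0$, and independence gives $\mathbb E\|Y\|^2\le T$. By Cauchy–Schwarz and $G\preceq I$,

$$\sqrt{T\cdot\mathrm{risk}}\ \ge\ \mathbb E\langle(X-X_0)G^{1/2},Y\rangle=\mathbb E\sum_t\rho_{s_t}\langle\mathbf a_t,Yv_t\rangle.\tag{6}$$

Write $Yv_t=\|v_t\|^2\mathbf e_t+\xi_t$. Given $S_t$, with $v=v_t$ held fixed, $\xi_t$ is the sum over $t'\ne t$ of the independent centered versions of $\mathbf e_{t'}\langle v_{t'},v\rangle$, minus the constant $(\mathbb E\,\mathbf e_tv_t^\top)v$. Bound each variance, and the squared norm of this constant, by the corresponding second moment. By (4),

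$$\mathbb E\big[\|\xi_t\|^2\mid S_t\big]\le T\langle v,\Sigma v\rangle\le T/M .$$

The second condition in (2) and Cauchy–Schwarz now give, for each $s$,

$$\Big|\mathbb E\sum_{t:s_t=s}\langle\mathbf a_t,\xi_t\rangle\Big|\le\sqrt{\frac{\kappa\omega_s^2}{T_s}}\sqrt{\frac{T_sT}{M}}=\frac{\omega_s}4 .$$

The first condition gives $\mathbb E\sum_{t:s_t=s}\langle\mathbf a_t,\mathbf e_t\rangle\ge\omega_s/2$. Since $\rho_s\|v_S\|^2\ge\rho_s-\eta$, the right side of (6) is at least $\sum_s\omega_s(\rho_s/4-\eta/2)$. Apply (5) and let $\eta\to0$. ∎

### Theorem 2 (Learning the Best Control Variate)

We first record some estimates. Since $d_1=n-1$, we have $J\ge1$. Also $d_j=\binom nj\frac{n-2j+1}{n-j+1}$, which exceeds $e^{\sqrt n}$ for $\sqrt n<j\le n/2$. Hence $J\le\sqrt n$. Using $B\ge(n/J)^J$, we obtain

$$n\le B\le2d_J\le2m,\qquad n\binom n{J-1}\le2JB,\qquad J\log n\le2\log(2m).\tag{7}$$

**Lemma 1.** *For a suitable absolute integer $C_0$, every $f\in P_s$ satisfies $\mathbb E_sf^4\le K_s\|f\|_s^4$. Moreover, $\sum_{s\in\mathcal S}K_s=O(JB+n\log n)$.*

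*Proof.* The space $P_s$ is invariant under a group acting transitively on the slice. So the squares of an orthonormal basis sum to $B$ at every point. This gives $f^2\le B\|f\|_s^2$ pointwise, and hence the bound with $B$. If $\bar s<16J$, then $B\le(en/J)^J\le(16en/\bar s)^J$, and the other bound follows.

Otherwise, by complementation, assume $16J\le s\le n/2$. Put $p=s/n$ and first take $f\in H_j$ with $j\le J$. The average of $f$ over the $t$-subsets of $S$ is $\frac{(t)_j}{(s)_j}f(S)$. For $s/2\le t\le s$, this coefficient is at least $4^{-j}$, so Jensen's inequality gives $\mathbb E_sf^4\le256^j\,\mathbb E_tf^4$.

A Binomial$(n,p)$ variable has median $s$. By Chebyshev's inequality, it lies in $[s/2,s]$ with probability at least $1/2-4/s\ge1/4$. Biased hypercontractivity (O'Donnell, 2014, Theorem 10.21) states that $\mathbb Ef(X)^4\le(9/p)^j(\mathbb Ef(X)^2)^2$. Fact 1 gives $\mathbb Ef(X)^2\le4^j\|f\|_s^2$. Altogether,

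$$\mathbb E_sf^4\le4\,(256\cdot9\cdot16/p)^j\|f\|_s^4 .$$

Summing the $L^4$ norms of the components of a general $f\in P_s$ gives the bound $(C_0/p)^J$.

For $J=1$, we have $\sum_sK_s\le\sum_sC_0n/\bar s=O(n\log n)$. For $J\ge2$,

$$\sum_sK_s\le2C_0JB+2(n/J)^J\sum_{s>C_0J}(C_0J/s)^2\le4C_0JB.\qquad∎$$

Let $\tau_s=\operatorname{dist}(u_s,P_s)$.

**Lemma 2.** *Conditionally on $\widehat u_s$, with probability at least $1-n^{-2}$, step (c) gives*

$$\widehat\rho_s\le4\|u_s-\widehat u_s\|_s\qquad\text{and}\qquad\|u_s-\widehat u_s\|_s\le2\widehat\rho_s+7\tau_s .$$

*Proof.* Write $u_s-\widehat u_s=f+e$ with $f\in P_s$ and $\|e\|_s=\tau_s$. Let $\|\cdot\|_*$ be the empirical norm of one batch. Each of the inequalities

$$\|f\|_*^2\ge\tfrac12\|f\|_s^2,\qquad\|e\|_*\le4\tau_s,\qquad\|f+e\|_*\le4\|f+e\|_s$$

fails with probability at most $1/16$. The first uses Lemma 1 and Chebyshev's inequality, and the others use Markov's inequality. When all three hold,

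$$\|f+e\|_s\le\sqrt2\big(\|f+e\|_*+4\tau_s\big)+\tau_s\le2\|f+e\|_*+7\tau_s .$$

Each batch thus lands in the required interval with probability at least $13/16$. Hoeffding's inequality gives the claim for the median. ∎

**Lemma 3.** *Let $F$ be a subspace of dimension at most $r$ in a Euclidean space. Let $\beta\ge0$ and $k\ge48r$. Say that a subspace $E$ misses $g$ if $\operatorname{dist}(g,F)\le\beta$ and $\operatorname{dist}(g,E)>10\beta$. Let $g_1,\dots,g_{2k}$ be i.i.d. With probability at least $1-e^{-k/24}$, their span misses an independent copy with probability at most $1/3$.*

*Proof.* We first claim that among any $t\ge k$ vectors, at most $t/12$ are missed by the span of the others. Discard the vectors farther than $\beta$ from $F$, which cannot decrease this count. Write the remaining ones as the columns of $A+Z$, where the columns of $A$ lie in $F$ and $\|Z\|^2\le t\beta^2$.

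Let $Q$ be the orthogonal projector onto $\ker A$. Since $\operatorname{tr}(I-Q)\le r$, all but $2r$ indices have $Q_{ii}\ge1/2$. For such an index, column $i$ is within

$$\|(A+Z)Qe_i\|/Q_{ii}\le2\|ZQe_i\|$$

of the span of the other columns. At most $t/25$ indices have $\|ZQe_i\|>5\beta$. As $2r+t/25\le t/12$, the claim follows.

Let $I_t$ indicate that $g_t$ is missed by the span of its predecessors, and let $I=\sum_{t=k+1}^{2k}I_t$. Condition on the multiset $\{g_1,\dots,g_t\}$ and on all later vectors. This determines all later indicators. By exchangeability and the claim, $I_t=1$ has conditional probability at most $1/12$ for $t>k$. Hence $\mathbb E\,2^I\le e^{k/12}$.

Let $p_t$ be the conditional probability that $\operatorname{span}(g_1,\dots,g_t)$ misses a fresh copy. Then $\mathbb E[2^{-I_t}\mid g_1,\dots,g_{t-1}]\le e^{-p_{t-1}/2}$. Since $p_t$ is nonincreasing, $\mathbb E[2^{-I}e^{kp_{2k}/2}]\le1$. Cauchy–Schwarz gives $\mathbb E\,e^{kp_{2k}/4}\le e^{k/24}$, and Markov's inequality finishes the proof. ∎

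*Proof of Theorem 2.*

**Step 1: structure of the optimum.** Let $W$ attain $\mathcal E_m(U)$, and let $W_{j,s}\in H_j$ be its components. The linear map $W\mapsto(W_{j,s})_s$ commutes with relabeling. By absolute irreducibility and Burnside's theorem, the permutation operators span $\operatorname{End}(H_j)$. The span of the orbit of $W$ therefore maps onto

$$\{(AW_{j,s})_s:A\in\operatorname{End}(H_j)\},$$

a space of dimension $d_j\cdot\dim\operatorname{span}\{W_{j,s}\}_s$. This dimension is at most $m$. So all components with $j>J$ vanish, and $F=\operatorname{span}\{W_{J,s}\}_s$ has dimension at most $r$.

Let $\iota_sh_s$ be the degree-$J$ part of $u_s$, and put $c_s=\omega_s\|U-W\|_s$. Then

$$\tau_s\le c_s,\qquad\operatorname{dist}(h_s,F)\le c_s,\qquad\sum_{s\in\mathcal S}c_s\le\mathcal E_m(U).\tag{8}$$

**Step 2: number of queries.** Write $w(R)=\sum_{s\in R}w_s$. Every round at least halves $w(R)$, and $\min_sw_s\ge w(\mathcal S)/(2n)$. So there are at most $\log_2(4n)$ rounds. Over all rounds, the values $|R|$ sum to at most $4n$ and the values $w(R)$ sum to at most $2w(\mathcal S)$. By (7) and Lemma 1, the total costs are:

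- $O(JB)$ for step 1;
- $O(kB\log n)$ for step (a);
- $O((J+k)B\log n)$ for step (b);
- $O(JB\log n+n\log^2n)$ for step (c).

By (7), $(r+J)B\log n=O(m\log m)=O(m\Lambda(m))$. The remaining term is $B\log n\log\log n$. If $J=1$, it is $O(n\log^2n)$. If $J\ge2$, then $m\ge\frac12\binom n2$, and it is $O(m\Lambda(m))$.

**Step 3: one round.** Define the nonincreasing function

$$\gamma(x)=\min\big\{\theta\ge0:\ w(\{s\in\mathcal S:c_s>\theta w_s\})\le x\big\}.$$

It satisfies $\int_0^\infty\gamma=\sum_{s\in\mathcal S}c_s$. Condition on the past and put $\theta=\gamma(w(R)/12)$, so that $\nu\{c_s>\theta w_s\}\le1/12$.

Apply Lemma 3 to the vectors recorded in step (a), with $\beta=(C_1+1)\theta$. Call the round *successful* if its conclusion holds and every fit and test in steps (b) and (c) meets its guarantee. The probability that some round is unsuccessful is at most

$$\log_2(4n)\,e^{-k/24}+8n\cdot n^{-2}\le0.1 .$$

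Fix the space $\widehat F$ of a successful round. Imagine one more independent draw from step (a), with slice $s$ and recorded vector $g$. With probability at least $1-\frac1{12}-\frac1{12}-\frac13=\frac12$, we have $c_s\le\theta w_s$, the fit succeeds, and $\widehat F$ does not miss $g$.

On this event, (8) gives $|g-h_s/w_s|\le C_1\theta$ and $\operatorname{dist}(g,F)\le\beta$. Hence $\operatorname{dist}(g,\widehat F)\le10\beta$, and

$$\operatorname{dist}(u_s,L_s\oplus\iota_s\widehat F)\le\tau_s+\operatorname{dist}(h_s,\widehat F)\le11\beta w_s .$$

The resulting bound concerns only $s$ and $\widehat F$, so it holds on a set of slices of $\nu$-measure at least $1/2$. On that set, Lemma 2 gives $\widehat\rho_s\le44C_1\beta w_s$. Thus $\zeta\le44C_1\beta$. By Lemma 2 again, every slice removed in this round satisfies

$$\|u_s-\widehat u_s\|_s\le88C_1(C_1+1)\,\theta w_s+7c_s.\tag{9}$$

**Step 4: summing over rounds.** Let $R_t$ and $\theta_t$ be the values in round $t$, and let $x_t=w(R_t)/12$. Since $x_{t+1}\le x_t/2$, the intervals $(x_t/2,x_t]$ are disjoint. Therefore

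$$\sum_t\theta_t\,w(R_t)=12\sum_tx_t\gamma(x_t)\le24\int_0^\infty\gamma\le24\,\mathcal E_m(U).$$

Summing (9) over all slices gives $N(U-\widehat W)\le C_2\,\mathcal E_m(U)$, with $C_2=2112\,C_1(C_1+1)+7$. ∎

### Proposition 1 (Allocation)

**Lemma 4.** *If $\mathcal A$ is a subset of slice $s$ of density $\mu$, then*

$$\big\|\mathbb E_s[V1_{\mathcal A}\,\mathbf y_S]\big\|^2\le\omega_s^2\|V\|_s^2\cdot\frac{8\mu\log(e/\mu)}{\bar s\log(n/\bar s)} .$$

*Proof.* By complementation, assume $p=s/n\le1/2$. Put $\ell=\log(1/p)$ and $x=\mathbf 1_S$. The Kearns–Saul inequality (see Berend & Kontorovich, 2013) gives, for all real $\lambda$,

$$\log\mathbb E\,e^{\lambda(x_i-p)}\le\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}\le\frac{\lambda^2}{4\ell},$$

with the middle expression defined by continuity at $p=1/2$. The second inequality reduces to $2p\log(1/p)\ge-\log(1-p)$. This holds on $[0,1/2]$ because the difference is concave and vanishes at both ends.

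If all $\lambda_i\ge0$, then $\mathbb E\prod_ie^{\lambda_ix_i}\le\prod_i\mathbb E\,e^{\lambda_ix_i}$. To see this, expand $\prod_i(1+(e^{\lambda_i}-1)x_i)$ and use $\mathbb E\prod_{i\in A}x_i\le p^{|A|}$. Using $1-x_i$ in place of $x_i$ gives the same inequality when all $\lambda_i\le0$.

Let $v$ be a unit vector and $Z=\sum_iv_i(x_i-p)$. Splitting $v$ by sign and applying Cauchy–Schwarz gives $\mathbb E\,e^{\lambda Z}\le e^{\lambda^2/(2\ell)}$. Hence

$$\mathbb E[Z^21_{\mathcal A}]\le\int_0^\infty\min(\mu,2e^{-t\ell/2})\,dt\le\frac{4\mu\log(e/\mu)}{\ell}.$$

Finally, $\langle v,\mathbf y_S\rangle=\omega_s^2Z$ and $\omega_s^2\le2/\bar s$. Apply Cauchy–Schwarz and maximize over $v$. ∎

*Proof of Proposition 1.* Step 3 makes at most $T+n$ queries. Step 1 makes at most

$$n+2T\sum_{s\le n/2}\frac1s\Big(1+\frac{\log(T/n)}{\log(n/s)}\Big)=O(T\Lambda(T)).$$

Fix a slice. Let $X_1,\dots,X_{n_s}$ be the pilot values of $V^2$, let $Z$ be their sum, and let $X_0$ be an independent copy. Write $\sigma_s=\|V\|_s$ and $\widetilde\sigma_s=\|\widetilde V\|_s$. Let $\mu_s$ be the density of the truncated coalitions. With the convention $0/0=0$, exchangeability gives

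$$\mathbb E\mu_s=P(X_0>Z)\le\frac1{n_s},\qquad \mathbb E\frac{\widetilde\sigma_s^2}{\widehat\sigma_s^2}=n_s\,\mathbb E\frac{X_0[\![X_0\le Z]\!]}{Z}\le n_s\,\mathbb E\frac{2X_0}{X_0+Z}\le2.\tag{10}$$

*Sampling error.* Given the pilots, $\widehat\varphi$ has mean $\varphi(\widetilde V)$ and total variance at most $\frac{\widehat N}T\sum_s\omega_s\widetilde\sigma_s^2/\widehat\sigma_s$. We have $\mathbb E\widehat N\le N(V)$. Since $\widetilde\sigma_s\le\sigma_s$, (10) gives $\mathbb E[\widetilde\sigma_s^2/\widehat\sigma_s]\le\sqrt2\sigma_s$. By Cauchy–Schwarz,

$$\mathbb E\|\widehat\varphi-\varphi(\widetilde V)\|\le2^{1/4}N(V)/\sqrt T .$$

*Truncation error.* Put $x=T/\bar s\ge2$. Then $n_s\le x\log_2x+1\le x^2$, so $\log(en_s)\le4\log x$. The function $\mu\log(e/\mu)$ is increasing and concave on $[0,1]$. By Lemma 4 and (10),

$$\mathbb E\big\|\mathbb E_s[(V-\widetilde V)\mathbf y_S]\big\|^2\le\omega_s^2\sigma_s^2\cdot\frac{8\log(en_s)}{n_s\bar s\log(n/\bar s)}\le\frac{32\,\omega_s^2\sigma_s^2}T .$$

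Take square roots, sum over $s$, and use $2^{1/4}+\sqrt{32}<7$. ∎

### Proposition 2 (Pairing and Permutations)

*Proof.* The map $V\mapsto V^{\mathrm o}$ is linear and commutes with relabeling, so it does not increase orbit dimension. Since $\omega_s=\omega_{n-s}$, it does not increase $N$. This proves the first claim.

For the second, let $V(S)=U(S)-\sum_{i\in S}\phi_i$, and let $S_0\subset\dots\subset S_n$ be a uniformly random maximal chain. One ordering has MSE $\sum_{s=1}^ne_s$, where $e_s=\mathbb E(V(S_s)-V(S_{s-1}))^2$.

Fix $s\le n-1$. Conditional expectation from slice $s-1$ to slice $s$ sends $f\in H_j$ to $\frac{s-j}sf$. By Fact 1, it multiplies the squared norm by

$$\frac{(s-j)(n-s-j+1)}{s(n-s+1)}.$$

For $j\ge1$, this is at most $1-\frac n{s(n-s+1)}\le1-\omega_s^2/2$. The adjoint operator obeys the same bound on mean-zero functions. Hence

$$e_s\ge\mathbb E\operatorname{Var}\big(V(S_s)\mid S_{s-1}\big)\ge\tfrac12\omega_s^2\operatorname{Var}_s(V).$$

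The game $W(S)=\mathbb E_sV+\sum_{i\in S}\phi_i$ has the form (3). Therefore

$$\mathcal E_n(U)^2\le\Big(\sum_s\omega_s\sqrt{\operatorname{Var}_sV}\Big)^2\le2n\sum_se_s .$$

Averaging at most $T/n$ orderings gives MSE at least $\frac nT\sum_se_s$, which proves the claim. ∎

### Theorem 3 (Best of All)

*Proof.* A query to $U^{\mathrm o}$ costs two queries to $U$. Since $m\ge n\log n$, Theorem 2 and Proposition 1 bound the cost of one run by $O(m\Lambda(m))$.

With probability at least $0.9$, we have $N(U^{\mathrm o}-\widehat W)\le C_2\,\mathcal E_m(U^{\mathrm o})$. Given such a $\widehat W$, Proposition 1 and Markov's inequality bound the error by $\mathcal E_m(U^{\mathrm o})/(3\sqrt m)$ with probability at least $0.9$. Fact 2 then gives squared error at most $\mathcal E_m(U^{\mathrm o})^2/m$ with probability at least $1-\delta$.

We have $m\ge17T$ and $\mathcal E_m(U^{\mathrm o})\le\mathcal E_m(U)$. The three comparisons now follow from Theorem 1, Eq. (1) and Proposition 2, respectively. ∎

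### Theorem 4 (Optimal Price)

*Proof.* On the zero game the benchmark vanishes, so the algorithm outputs $\mathbf 0$ with probability at least $2/3$. Let $Q_s$ be its expected number of queries to slice $s$ on that game.

Fix $n^{2/3}\le s\le n/2$, and put

$$p=\frac sn,\qquad a=1+\Big\lfloor\frac{\log(T'/n)}{2\log(n/s)}\Big\rfloor\le1+\sqrt n\le\frac s2 .$$

The fraction of slice $s$ that contains the first $a$ players is at least

$$p\,(p/2)^{a-1}\ge p\cdot p^{2(a-1)}\ge s/T' .$$

Since $\binom ns\ge2^s\ge T'$, we can choose among these coalitions a family whose density $\mu$ in the slice satisfies

$$\frac s{aT'}\le\mu\le\frac{2s}{aT'} .$$

Let $U$ be the indicator of this family. Each of the first $a$ players has $\phi_i(U)=\mu/s$. Hence

$$\|\phi(U)\|^2\ge\frac{a\mu^2}{s^2}\ge\frac{4\alpha\mu}{sT}.$$

On the other hand, concentrating $q$ on size $s$ gives $\inf_q\mathrm{MSE}_{q,0}\le\omega_s^2\mu/T\le2\mu/(sT)$. So the output $\mathbf 0$ is a failure on $U$ and on every relabeling of $U$.

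Relabel $U$ uniformly at random, independently of the algorithm's coins. The runs on the relabeled game and on the zero game coincide until a query hits the family. This happens with probability at most $\mu Q_s$. The failure probability is therefore at least $2/3-\mu Q_s$, and by assumption it is at most $1/3$. Thus $Q_s\ge aT'/(6s)$. Summing over $s$,

$$\sum_sQ_s\ge\frac{T'}{12}\sum_{n^{2/3}\le s\le n/2}\frac1s\Big(1+\frac{\log(T'/n)}{2\log(n/s)}\Big)=\Omega\big(T'\Lambda(T')\big).\qquad∎$$
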